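\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ham}{\mathrm{H}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\ebom}{\textnormal{\textsc{EBOM}}}

\title{One More Parent Lets a Bayesian Network\\ Sample Exponentially More Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model of an estimation-of-distribution algorithm can stand for many optimal solutions at once. Doerr and Krejca (2023) separated univariate from bivariate models in this respect: a univariate model that hits an optimum of their function \textsc{EqualBlocksOneMax} with probability $n^{-k}$ is concentrated on a Hamming ball of radius $4k\ln n$.

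We first make this theorem sharp. We determine the optimal tail exponent for every logarithmic radius, and we show that $m$ samples contain at most $\sqrt m$ different optima in expectation. We then extend the separation, in a stronger form, to Bayesian networks with any constant number $d\ge 1$ of parents per node. There is a function with $2^{\lfloor n/\log^3 n\rfloor}$ optima, all of which a network with $d+1$ parents samples uniformly, such that every network with $d$ parents gives total probability $2^{-\Omega(n)}$ to all but $(2d+2)\log n$ of them. The logarithmic order is optimal. The same holds with $2^{\Omega(n)}$ optima and $2^{n^\varepsilon}$ exceptions, for every constant $\varepsilon>0$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When an optimization problem has many best solutions, one would like to obtain a description of all of them. \emph{Estimation-of-distribution algorithms} (EDAs) are natural candidates for this task, since they return a probability distribution from which further solutions can be drawn at will. This distribution is commonly a Bayesian network in which the number of parents per node is bounded~\cite{MIMIC,BOA}. Each additional parent makes the network more expensive to learn, so it is important to know what it buys.

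Doerr and Krejca~\cite{DK} study this question for the first parent. Their test function \textsc{EqualBlocksOneMax} (\ebom) has $2^{n/2}$ optima, and their experiments indicate that the bivariate EDA MIMIC~\cite{MIMIC} learns a model that spreads its samples widely over them. Their main theorem~\cite[Theorem~2]{DK} shows that univariate models cannot do so. If a sample~$x$ of such a model is optimal with probability at least $n^{-k}$, and $z$ is the rounded frequency vector, then the Hamming distance of $x$ and $z$ satisfies
\begin{equation}
\label{eq:DK}
\Pr[\Ham(x,z)\ge\gamma\ln n]\le n^{-\gamma/6}\qquad\text{for all }\gamma\ge 4k .
\end{equation}

Other limits of restricted models have been studied in statistics and machine learning. Mont\'ufar~\cite{Montufar} shows that a mixture of $m$ product distributions whose support has minimum distance at least two is supported on at most $m$ points. This concerns exact supports, so it does not cover models that often sample non-optimal points. Ling and Zhang~\cite{LZ} relate the number of parents in a Bayesian network to the order of the parities contained in the classifiers that it can represent.

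In complexity theory, Lovett and Viola~\cite{LV} prove that small circuits of bounded depth cannot approximate the uniform distribution on a good code. Recently, Zhong~\cite{Zhong} separated samplers given by polynomials of degree~$d$ from those of degree~$d+1$, with exponentially small overlap. These results concern other samplers, and they bound the overlap with one target distribution. Even an exponentially small overlap leaves room for a sampler that never leaves the support of the target and produces exponentially many of its points.

We are thus not aware of an improvement of~\eqref{eq:DK}, nor of a counterpart that separates $d$ from $d+1$ parents for some $d\ge1$. We provide both.

For univariate models on \ebom, we replace the exponent in~\eqref{eq:DK} by the optimal one, for all $\gamma>0$. The critical radius turns out to be $k\log_2 n\approx1.44\,k\ln n$. Moreover, $m$ samples contain at most $\sqrt m$ different optima in expectation, without any assumption on the success probability (Theorem~\ref{thm:uni}). On another function with $2^{\Omega(n)}$ optima, all bivariate models obey such a square-root law, whereas two parents suffice to sample the optima uniformly (Theorem~\ref{thm:bi}).

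Our main result (Theorem~\ref{thm:main}) treats every constant $d\ge1$. We construct a function whose $2^{\lfloor n/\log_2^3 n\rfloor}$ optima are sampled uniformly by a network with $d+1$ parents per node. For every network with $d$ parents per node, whatever its graph, all but $(2d+2)\log_2 n$ optima have \emph{total} probability $2^{-\Omega(n)}$. A second construction has $2^{\Omega(n)}$ optima and at most $2^{n^\varepsilon}$ exceptions.

After describing the classes of models, we define the test functions in Section~\ref{sec:preliminaries}. Section~\ref{sec:low} analyzes univariate and bivariate models, and Section~\ref{sec:multi} proves the main result. Open problems are collected in Section~\ref{sec:conclusion}.

\subsection{Types of Models}

A \emph{$d$-model} is a distribution on $\{0,1\}^n$ of the form
\[
P(x)=\prod_{i=1}^n P_i\big(x_i\mid x_{\mathrm{pa}(i)}\big),
\]
where the parent sets $\mathrm{pa}(i)$ have size at most~$d$ and define a directed acyclic graph. The graph and the probability tables $P_i$ are otherwise arbitrary.

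The $0$-models are the \emph{univariate} models. Each is given by a \emph{frequency vector} $p\in[0,1]^n$, where $p_i$ is the probability that bit~$i$ is~$1$. The $1$-models are the \emph{bivariate} models. Their graphs are forests, which include the paths used by MIMIC. \emph{Multivariate} EDAs such as the Bayesian optimization algorithm~\cite{BOA} use larger values of~$d$. Our bounds hold for all models of a class, so they do not depend on how a model is learned.

\section{Preliminaries}
\label{sec:preliminaries}

We fix our notation, define a family of test functions that contains \ebom, and describe the models that represent their optima perfectly.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, $h$ for the binary entropy function (in bits), and $\Ham$ for the Hamming distance. The set of maximizers of $f\colon\{0,1\}^n\to\mathbb{R}$ is $\Opt(f)$.

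Let $X$ be a sum of $N$ independent random variables with values in $[0,1]$, let $\mu\ge\E[X]$, and let $\lambda\ge0$. The Chernoff--Hoeffding bounds~\cite{Hoeffding} give
\begin{equation}
\label{eq:chernoff}
\Pr[X\ge2\mu]\le \e^{-\mu/3}\qquad\text{and}\qquad\Pr[X\ge\mu+\lambda]\le \e^{-2\lambda^2/N}.
\end{equation}

On $\mathbb{R}^L$, we use the normalized inner product $\langle x,y\rangle=\frac1L\sum_i x_iy_i$ and its norm. The \emph{sign vector} of a bit string~$x$ is $((-1)^{x_i})_i$. If $\chi_1,\dots,\chi_m$ are sign vectors with pairwise inner products at most $\eta\ge0$, then expanding the square, as in the proof of the Johnson bound, gives
\begin{equation}
\label{eq:johnson}
\Big\|\frac1m\sum_{i\in[m]}\chi_i\Big\|^2\le\eta+\frac1m .
\end{equation}

\subsection{EBOM and Circuit Functions}

For even~$n$, the function \ebom~\cite{DK} counts the $j\in[n/2]$ with $x_{2j-1}=x_{2j}$. The positions $2j-1$ and $2j$ form \emph{block}~$j$, which is \emph{correct} if its bits agree.

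An \emph{$r$-circuit} $\Gamma$ of \emph{size}~$n$ is a sequence of $n$ nodes. The first $\ell\ge1$ nodes are \emph{inputs}. Every other node is a \emph{gate}, that is, a Boolean function of at most~$r$ earlier nodes. The \emph{trace} $\Gamma(u)\in\{0,1\}^n$ lists the values of all nodes on the input $u\in\{0,1\}^\ell$. A circuit \emph{computes} a map if the bits of its value appear at distinct designated nodes, the \emph{outputs}. We define
\[
f_\Gamma(x)=\big|\{i\in[n]\setminus[\ell] : x_i=\Gamma(x_1,\dots,x_\ell)_i\}\big| .
\]
The optima of $f_\Gamma$ are the $2^\ell$ traces. Every other point is improved by flipping one bit, so finding one optimum is easy. Up to the order of the positions, \ebom\ is $f_\Gamma$ for the $1$-circuit that copies each input once.

\subsection{An Ideal Model for a Circuit Function}
\label{sec:ideal}

Let $\Gamma$ be an $r$-circuit. Choosing the inputs uniformly at random and evaluating the gates is an $r$-model, and this model is the uniform distribution on $\Opt(f_\Gamma)$. If all probabilities must lie in $[\frac1n,1-\frac1n]$, as in~\cite{DK}, we let each gate err with probability~$\frac1n$. The optima then remain equally likely and have total probability $(1-\frac1n)^{n-\ell}\ge 1/\e$.

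Hence, to separate $d$ from $d+1$ parents, we need a $(d+1)$-circuit on which all $d$-models fail. Enlarging the blocks of \ebom, for example to parity checks, does not achieve this. If there are $\Omega(n)$ independent blocks with at least two optimal patterns each, then a $1$-model can choose between two patterns in every block. It samples $2^{\Omega(n)}$ optima uniformly and never fails.

\section{Theoretical Analyses of Univariate and Bivariate Models}
\label{sec:low}

For both classes, we count optima by bounding the sum of the square roots of their probabilities. Such a bound has two simple consequences.

\begin{lemma}
\label{lem:sqrt}
Let $P$ be a distribution with $\sum_{x\in\Opt(f)}\sqrt{P(x)}\le Q$, and let $M$ and $m$ be positive integers. Then the optima other than the $M$ most likely ones have total probability at most $Q^2/(4M)$, and $m$ samples from~$P$ contain at most $Q\sqrt m$ different optima in expectation.
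\end{lemma}

\begin{proof}
Let $\alpha^2$ be the largest probability among the other optima, if there are any. Their total probability is at most $\alpha(Q-M\alpha)\le Q^2/(4M)$. Further, a point~$x$ occurs among $m$ samples with probability at most $\min\{1,mP(x)\}\le\sqrt{mP(x)}$.
\end{proof}

\subsection{Univariate Models}

Let $a_0=1/\ln2$ and $a_1=3/(2\ln2)$, and define the continuous function
\[
I(a)=\begin{cases}
0 & \text{if } 0\le a\le a_0,\\
2-2h(a\ln(2)/2) & \text{if } a_0\le a\le a_1,\\
a\ln3-2 & \text{if } a_1\le a\le3,\\
a\ln a-a+1 & \text{if } a\ge3.
\end{cases}
\]

\begin{theorem}
\label{thm:uni}
Let $n$ be even, and let $k,\gamma>0$. For a univariate model~$P$ with frequency vector~$p$, let $x\sim P$, let $E$ be the event that $x$ is an optimum of \ebom, and let $z=(\lfloor1/2+p_i\rfloor)_{i\in[n]}$.
\begin{enumerate}
\item[(i)] If $\Pr[E]\ge n^{-k}$, then $\Pr[\Ham(x,z)\ge\gamma\ln n]\le n^{-kI(\gamma/k)}$.
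\item[(ii)] For fixed $k$ and $\gamma$ and for $n\to\infty$, there are univariate models with $\Pr[E]\ge n^{-k}$ such that $\Pr[\Ham(x,y)\ge\gamma\ln n]\ge n^{-kI(\gamma/k)-o(1)}$ for all $y\in\{0,1\}^n$.
\item[(iii)] Every univariate model satisfies $\sum_{y\in\Opt(\ebom)}\sqrt{P(y)}\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $X=\Ham(x,z)$. Define $\Lambda(w)=2\log\frac{1+w}{2}$ for $w\in[1,3]$ and $\Lambda(w)=w-1$ for $w\ge3$. For all $s\in[0,\frac12]$ and $w\ge 1$, we have
\begin{equation}
\label{eq:single}
1+s(w-1)\le(1+2s)^{\Lambda(w)/2}.
\end{equation}
For $w\ge3$, this is Bernoulli's inequality. For $w\le3$, the right side is concave in~$s$, and the two sides agree at $s=0$ and $s=\frac12$.

Consider one block. Let $s_1,s_2\in[0,\frac12]$ be the probabilities that its bits differ from those of~$z$, and let $s=(s_1+s_2)/2$. The probability $\kappa$ that the block is correct equals $\frac12(1\pm(1-2s_1)(1-2s_2))$. By the inequality of arithmetic and geometric means,
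\[
\kappa\le\tfrac12\big(1+(1-2s)^2\big)=1-2s+2s^2\le\frac1{1+2s},
\]
where the last step uses $(1+2s)(1-2s+2s^2)=1-2s^2(1-2s)\le1$. By~\eqref{eq:single}, the factor that the block contributes to $\E[w^X]$ is
\[
\big(1+s_1(w-1)\big)\big(1+s_2(w-1)\big)\le\big(1+s(w-1)\big)^2\le(1+2s)^{\Lambda(w)}\le\kappa^{-\Lambda(w)}.
\]
Multiplying over the blocks yields $\E[w^X]\le\Pr[E]^{-\Lambda(w)}\le n^{k\Lambda(w)}$. With $a=\gamma/k$, Markov's inequality gives
\[
\Pr[X\ge\gamma\ln n]\le n^{-k(a\ln w-\Lambda(w))}.
\]
In the four ranges of the definition of~$I$, we choose $w=1$, $w=\tau/(1-\tau)$ with $\tau=a\ln(2)/2\in[\frac12,\frac34]$, $w=3$, and $w=a$, respectively. In each case, $a\ln w-\Lambda(w)=I(a)$.

(ii) For every~$y$, the variable $\Ham(x,y)$ stochastically dominates $\Ham(x,z)$, so we only consider $y=z$. We may also assume that $a=\gamma/k\ge a_0$. Since $I$ is affine on $[a_1,3]$, there are $\alpha\in[0,1]$, $a'\in[a_0,a_1]$, and $a''\ge3$ with
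\[
a=\alpha a'+(1-\alpha)a''\qquad\text{and}\qquad I(a)=\alpha I(a')+(1-\alpha)I(a'').
\]
In $b=\lfloor\alpha k\log n\rfloor$ blocks, set both frequencies to~$\frac12$. Set all other frequencies to $s=(1-\alpha)k\ln(n)/n$. As $1-2s+2s^2\ge \e^{-2s}$, we have $\Pr[E]\ge2^{-b}\e^{-sn}\ge n^{-k}$.

Now $\Ham(x,z)=X'+X''$ with independent $X'\sim\mathrm{Bin}(2b,\frac12)$ and $X''\sim\mathrm{Bin}(n-2b,s)$. Stirling's formula gives
\begin{align*}
\Pr\big[X'=\lceil\alpha a'k\ln n\rceil\big]&=n^{-\alpha kI(a')-o(1)},\\
\Pr\big[X''=\lceil(1-\alpha)a''k\ln n\rceil\big]&=n^{-(1-\alpha)kI(a'')-o(1)}.
\end{align*}
The first line is trivial for $\alpha=0$ and the second for $\alpha=1$. Otherwise, the second uses that $\Pr[X''=j]=(1+o(1))\e^{-\nu}\nu^j/j!$ for $\nu=\E[X'']$ and $j=O(\log n)$. Multiplying the two probabilities proves the claim.

(iii) The sum factors over the blocks as
\[
\prod_{j\in[n/2]}\Big(\sqrt{p_{2j-1}p_{2j}}+\sqrt{(1-p_{2j-1})(1-p_{2j})}\Big),
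\]
and each factor is at most~$1$ by the Cauchy--Schwarz inequality.
\end{proof}

At $\gamma=4k$, Theorem~\ref{thm:uni} improves the exponent in~\eqref{eq:DK} from $2k/3$ to $(4\ln4-3)k>2.54\,k$, and the ratio of the two exponents increases without bound with~$\gamma/k$. Concentration holds for every $\gamma>k/\ln2$. It fails for every $\gamma<k/\ln 2$, since $\Ham(x,z)$ is concentrated around $k\log n$ in the model with $\alpha=1$.

A ball of logarithmic radius can still contain $n^{\Theta(\log n)}$ optima, because the blocks that differ from the center can be chosen freely. (The count following Theorem~2 in~\cite{DK} omits this choice.) Part~(iii) and Lemma~\ref{lem:sqrt} give a polynomial bound: if $\Pr[E]\ge n^{-k}$, then an optimal sample lies in a fixed set of $\lceil n^k/(4\zeta)\rceil$ points with probability at least $1-\zeta$, for every $\zeta>0$.

Both consequences of part~(iii) are tight. Consider $b$ blocks with frequencies~$\frac12$, with all other frequencies~$0$. This model gives probability $4^{-b}$ to each of $2^b$ optima. It attains the bound $1/(4M)$ for $M=2^{b-1}$, and $m=4^b$ independent samples contain at least $(1-1/\e)\sqrt m$ different optima in expectation.

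\subsection{Bivariate Models}

We now use circuits whose traces are far apart. They are based on the codes of Spielman~\cite{Spielman}.

\begin{theorem}[Spielman]
\label{thm:spielman}
There is a constant $\delta>0$ such that, for every~$\ell$, a $2$-circuit of size $O(\ell)$ computes a map on $\{0,1\}^\ell$ under which the images of any two distinct inputs differ in at least a $\delta$-fraction of the positions.
\end{theorem}

We amplify the distance by random local maps. This is a standard technique; see~\cite{IKOS,DI} for similar constructions. Symbols from $[q]$ are written in binary.

\begin{lemma}
\label{lem:code}
Fix a power of two $q\ge2$ and $\eta\in(0,1]$. There is an integer $C(q,\eta)$ such that, for all $\ell$ and all $N\ge C(q,\eta)\,\ell$, a $2$-circuit of size $O(N)$ computes a map $\{0,1\}^\ell\to[q]^N$ under which the images of any two distinct inputs agree in at most $(1+\eta)N/q$ positions.
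\end{lemma}

\begin{proof}
Encode the input as in Theorem~\ref{thm:spielman}. To define one output bit, choose $s$ positions of the codeword independently and uniformly, keep each choice with probability~$\frac12$, and take the parity of the bits kept. This bit agrees on two given distinct inputs with probability at most $\frac12(1+(1-\delta)^s)$. For a large constant~$s$, a symbol made of $\log q$ independent such bits thus agrees with probability at most $(1+\eta/2)/q$. Take $N$ independent symbols. By~\eqref{eq:chernoff}, a given pair of inputs violates the claim with probability at most $\exp(-\eta^2N/(2q^2))$. This is less than $4^{-\ell}$ if $C(q,\eta)$ is large, so some choice works for all pairs.
\end{proof}

For $q=2$, the sign vectors of distinct codewords have inner product at most~$\eta$.

\begin{theorem}
\label{thm:bi}
There is a constant $c>0$ such that, for all sufficiently large~$n$, there is a $2$-circuit $\Gamma$ of size~$n$ with $\lfloor cn\rfloor$ inputs for which every bivariate model~$P$ satisfies
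\[
\sum_{x\in\Opt(f_\Gamma)}\sqrt{P(x)}\le4\sqrt2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:code} with $q=2$, $\eta=\frac1{100}$, $\ell=\lfloor cn\rfloor$, and $N=C(2,\eta)\ell$, where $c$ is so small that the circuit has size at most $n/200$. Append as many complete copies of the $N$ outputs as fit into $n$ nodes, and fill up with constant gates. All but at most $n/100$ nodes belong to these copies, so the sign vectors of distinct traces have inner product at most $\frac1{50}$. If $m$ traces all agree on a set of at least $n/4$ positions, then~\eqref{eq:johnson} gives $\frac14\le\frac1{50}+\frac1m$, that is, $m\le4$.

The graph of~$P$ is a forest, so it has a node~$v$ whose removal leaves components of size at most $n/2$. Some union~$U$ of these components has a size in $[n/4,n/2]$: take a component of size at least $n/4$ if there is one, and otherwise add components until this size is reached. The union~$V$ of the other components has size at least $n/2-1\ge n/4$. Given $x_v$, the strings $x_U$ and $x_V$ are independent.

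Let $b$ be a value of $x_v$ with positive probability. Every value of $x_U$, and every value of $x_V$, occurs in at most four traces. Summing over the traces~$x$ with $x_v=b$, we thus get from the Cauchy--Schwarz inequality that
\[
\sum_x\sqrt{P(x_U\mid b)\,P(x_V\mid b)}\le\Big(\sum_xP(x_U\mid b)\Big)^{1/2}\Big(\sum_xP(x_V\mid b)\Big)^{1/2}\le4 .
\]
The sum in the theorem is therefore at most $4\sqrt{P(x_v=0)}+4\sqrt{P(x_v=1)}\le4\sqrt2$.
\end{proof}

By Lemma~\ref{lem:sqrt}, a bivariate model with success probability at least $n^{-k}$ draws all but a $\zeta$-fraction of its optimal samples from $\lceil8n^k/\zeta\rceil$ points. In contrast, the ideal $2$-model is uniform on all $2^{\lfloor cn\rfloor}$ optima.

\section{Theoretical Analyses of Multivariate Models}
\label{sec:multi}

With two or more parents, a network need not have a small separator, and it can evaluate the circuit of Theorem~\ref{thm:bi} itself. Our main result therefore needs a different argument. Besides Lemma~\ref{lem:code}, it uses fast arithmetic in finite fields, which follows from the polynomial multiplication of Sch\"onhage~\cite{Schoenhage} and fast division with remainder; see~\cite[Chapters~8 and~9]{GG}.

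\begin{theorem}[Sch\"onhage]
\label{thm:mult}
Multiplication in the field $\mathbb{F}_{2^N}$, in a polynomial basis, is computed by a $2$-circuit of size $O(N\log N\log\log N)$.
\end{theorem}

We prove the following separation.

\begin{theorem}
\label{thm:main}
For every integer $d\ge1$ and every $\varepsilon\in(0,1)$, there is a $c>0$ such that the following holds for all sufficiently large~$n$. Let either
\begin{enumerate}
\item[(a)] $\ell=\lfloor n/\log^3n\rfloor$ and $M=\lceil(2d+2)\log n\rceil$, or
\item[(b)] $\ell=\lfloor cn\rfloor$ and $M=2^{n^\varepsilon}$.
\end{enumerate}
Then there is a $(d+1)$-circuit $\Gamma$ of size~$n$ with $\ell$ inputs such that the uniform distribution on the $2^\ell$ optima of $f_\Gamma$ is a $(d+1)$-model, and for every $d$-model~$P$, there is a set~$S$ of fewer than $M$ optima with
\[
P\big(\Opt(f_\Gamma)\setminus S\big)\le2^{-cn}.
\]
\end{theorem}

The proof is a counting argument in the tradition of Shannon~\cite{Shannon}. Most gates of $\Gamma$ are parities of $d+1$ random nodes, which allows for almost $n^{(d+1)n}$ wirings. We arrange that any $M$ traces include $O(\log n)$ traces that reveal most of the wiring. On the other hand, only slightly more than $n^{dn}$ lists of $O(\log n)$ strings are likely under any $d$-model at all. So for most wirings, no revealing list is likely.

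Throughout this section, $d$ and $\varepsilon$ are constants, $n$ is sufficiently large, and
\[
r=d+1,\qquad\theta=\frac1{6r^2}.
\]

\subsection{Few Matrices Are Likely}

Let $K\ge1$ be a constant, let $t\le K\log n$ be a positive integer, and let $\beta=1/(8K)$. We call a binary $t\times n$ matrix \emph{likely} if there is a $d$-model under which each of its rows has probability at least $2^{-\beta n}$.

\begin{lemma}
\label{lem:likely}
There are at most $n^{(d+1/4)n}$ likely matrices.
\end{lemma}

\begin{proof}
Given a $d$-model~$P$, we replace each conditional probability~$p$ of sampling a~$1$ by $p'=\lceil tp\rceil/(t+1)$ and call the resulting model~$P'$. We have $p'\ge\frac t{t+1}p$ and $1-p'\ge\frac t{t+1}(1-p)$. Hence, if the rows $Z_1,\dots,Z_t$ each have probability at least $2^{-\beta n}$ under~$P$, then
\[
\prod_{i\in[t]}P'(Z_i)\ge\Big(1+\frac1t\Big)^{-tn}2^{-\beta nt}\ge \e^{-n}n^{-n/8}.
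\]
For fixed~$P'$, the products on the left sum to~$1$ over all matrices, so at most $\e^nn^{n/8}$ matrices satisfy this inequality. In a rounded model, each node has at most $n^d$ possible parent sets and at most $(t+1)^{2^d}$ possible tables. The number of likely matrices is thus at most $\big(\e\,n^{d+1/8}(t+1)^{2^d}\big)^n\le n^{(d+1/4)n}$.
\end{proof}

\subsection{Traces That Reveal the Wiring}

In a binary matrix with columns $y_1,\dots,y_N$, we call an index~$j$ \emph{dependent} if $y_j$ is the sum modulo~$2$ of at most $2d+1$ of the columns $y_1,\dots,y_{j-1}$, where the empty sum is allowed. Distinct $r$-sets of non-dependent indices have distinct column sums. Otherwise, the columns in their symmetric difference, of which there are at most $2d+2$, would sum to zero, and the last of them would be dependent.

A map $g\colon\{0,1\}^\ell\to\{0,1\}^N$ is \emph{$(M,t)$-spreading} if every set of at least~$M$ inputs contains elements $u_1,\dots,u_t$, not necessarily distinct, such that the matrix with rows $g(u_1),\dots,g(u_t)$ has at most $\theta N$ dependent indices.

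\begin{lemma}
\label{lem:wiring}
Let $K$, $t$, and $\beta$ be as above. Suppose that a $2$-circuit of size at most $\theta n/2$ computes an $(M,t)$-spreading map with $N\ge n/\log^3n$ outputs. Then it can be extended to a $(d+1)$-circuit of size~$n$ such that, under every $d$-model, fewer than $M$ traces have probability at least $2^{-\beta n}$.
\end{lemma}

\begin{proof}
We add $m$ gates in order to reach size~$n$, so $(1-\theta)n\le m\le n$. Each new gate is the parity of an $r$-set of outputs, and we call the sequence of these $m$ sets a \emph{wiring}. There are $R^m$ wirings, where $R=\binom Nr=n^{r-o(1)}$. We choose one uniformly at random.

Call a wiring \emph{balanced} if every $B\subseteq[N]$ with $|B|\le\theta N$ meets at most $2r\theta m$ of its sets. A random $r$-set meets a given such~$B$ with probability at most $r\theta$. By~\eqref{eq:chernoff}, the wiring is unbalanced with probability at most $2^N\e^{-r\theta m/3}$. This is $o(1)$, since $N\le\theta n/2$ and $rm/3\ge n/2$.

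Suppose that a balanced wiring \emph{fails}, that is, some $d$-model gives probability at least $2^{-\beta n}$ to at least $M$ traces. By the spreading property, we can form from these traces a likely $t\times n$ matrix~$Z$ whose submatrix of the $N$ output columns has a set~$B$ of at most $\theta N$ dependent indices. We charge the wiring to~$Z$.

Now fix~$Z$, which also fixes~$B$. A wiring charged to~$Z$ is specified by saying which new gates have a set that meets~$B$ and by listing these at most $2r\theta m$ sets. Indeed, for any other new gate, its column in~$Z$ is the sum of $r$ non-dependent output columns, and this sum determines its set. So at most $2^mR^{2r\theta m}$ wirings are charged to~$Z$. By Lemma~\ref{lem:likely}, the wiring is balanced and fails with probability at most
\[
n^{(d+1/4)n}\cdot2^n\cdot R^{-(1-2r\theta)m}\le n^{-(1/4-o(1))n},
\]
where we used $r(1-2r\theta)(1-\theta)\ge r-3r^2\theta=d+\frac12$. Hence, some wiring does not fail. As $r\ge2$, the resulting circuit is an $r$-circuit.
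\end{proof}

\subsection{Two Spreading Maps}

It remains to compute spreading maps with small circuits. Both constructions are random and rely on the following estimate.

\begin{lemma}
\label{lem:dependent}
Let $N\le n$. Consider $N$ independent random experiments, the $j$th of which determines a column $y_j\in\{0,1\}^t$ and an event~$G_j$. Suppose that
\begin{equation}
\label{eq:atoms}
\Pr[G_j\text{ and }y_j=y]\le n^{-(2d+2)}\qquad\text{for all }j\in[N]\text{ and }y\in\{0,1\}^t .
\end{equation}
Then the probability that at least $\theta N/2$ indices~$j$ are dependent and satisfy~$G_j$ is at most $2^Nn^{-\theta N/2}$.
\end{lemma}

\begin{proof}
Given the first $j-1$ experiments, at most $N^{2d+1}$ values of $y_j$ make $j$ dependent. So $j$ is dependent and satisfies $G_j$ with conditional probability at most $1/n$. The claim follows by a union bound over the sets of $\lceil\theta N/2\rceil$ indices.
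\end{proof}

The first map is a random polynomial, the classical $t$-wise independent hash function~\cite{WC}.

\begin{lemma}
\label{lem:spreadA}
Let $\ell=\lfloor n/\log^3n\rfloor$ and $t=\lceil(2d+2)\log n\rceil$. A $2$-circuit of size $o(n)$ computes a $(t,t)$-spreading map with $\ell$ inputs and $N\ge n/\log^3n$ outputs.
\end{lemma}

\begin{proof}
Let $N=\lceil4(2d+3)\ell/\theta\rceil$, so that $2^{t\ell}\le n^{\theta N/4}$. Identify $\{0,1\}^N$ with $\mathbb{F}_{2^N}$, and pad the inputs with zeros. Let $g(u)=\sum_{i=0}^{t-1}\xi_iu^i$ with independent uniform coefficients $\xi_i\in\mathbb{F}_{2^N}$. By Horner's rule and Theorem~\ref{thm:mult}, the map~$g$ has a $2$-circuit of size $O(tN\log N\log\log N)=o(n)$.

For distinct $u_1,\dots,u_t$, interpolation shows that $g(u_1),\dots,g(u_t)$ are independent and uniform. The columns of the matrix with these rows are thus independent and uniform in $\{0,1\}^t$, and~\eqref{eq:atoms} holds with every $G_j$ being the sure event. By Lemma~\ref{lem:dependent}, some $t$ distinct inputs lead to more than $\theta N$ dependent indices with probability at most $2^{t\ell}2^Nn^{-\theta N/2}\le2^Nn^{-\theta N/4}<1$.
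\end{proof}

With $\Omega(n)$ inputs, we can afford only constantly many gates per output. Hash functions of linear size are known for constant independence~\cite{IKOS,BIR}, but the proof above needs logarithmic independence. We instead let one code select bits of another.

\begin{lemma}
\label{lem:spreadB}
There are constants $K\ge1$ and $c_0>0$ such that, for every constant $c\in(0,c_0]$, a $2$-circuit of size at most $\theta n/2$ computes a $(2^{n^\varepsilon},t)$-spreading map with $\ell=\lfloor cn\rfloor$ inputs and $N\ge\ell$ outputs, where $t\le K\log n$.
\end{lemma}

\begin{proof}
Let $\rho=\lceil(4d+6)/\varepsilon\rceil$, and let $q$ be a fixed power of two with $q\ge48\rho/\theta$. Define $\eta$ by $4q\sqrt{2\eta}=\theta/(8q)$, and let
\[
K=8q(4d+6),\qquad t=\lceil K\ln n\rceil\le K\log n,\qquad D=\lfloor n^\varepsilon/2\rfloor .
\]
Let $L=C(2,\eta)\ell$, and let $N$ be the least integer that is at least $C(q,1)\ell$, $48L/\theta$, and $4K\ell/\theta$. Lemma~\ref{lem:code} provides
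\begin{itemize}
\item a \emph{selector code} $\sigma\colon\{0,1\}^\ell\to[q]^N$ whose codewords pairwise agree in at most $2N/q$ positions, and
\item a \emph{data code} $b\colon\{0,1\}^\ell\to\{0,1\}^L$ whose sign vectors $\chi(u)$ have pairwise inner products at most~$\eta$.
\end{itemize}
Choose independent uniform positions $v(j,s)\in[L]$ for all $j\in[N]$ and $s\in[q]$, and define
\[
g_j(u)=b_{v(j,\sigma_j(u))}(u).
\]
Each $g_j$ is a function of $q+\log q$ bits of the two codewords. So $g=(g_j)_{j\in[N]}$ has a $2$-circuit of size $O(\ell)$, with a constant that does not depend on~$c$. This size is at most $\theta n/2$ if $c_0$ is small enough.

Fix $A\subseteq\{0,1\}^\ell$ with $|A|\ge2^{n^\varepsilon}$, and let $\E_u$ denote the average over $u\in A$. In the first three steps, we associate with~$A$ two sets $J$ and $B$ and a tuple~$T$. None of them depends on the outcome of the random positions.

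\emph{Step 1: most selectors split $A$ into many large parts.}
Let $\pi_{j,s}$ be the fraction of $u\in A$ with $\sigma_j(u)=s$, and call $s$ \emph{large for}~$j$ if $\pi_{j,s}\ge1/(2q)$. Let $J$ be the set of all~$j$ with fewer than $\rho$ large symbols. For each~$j$, the large symbols have total weight at least~$\frac12$. Hence, $\sum_s\pi_{j,s}^2\ge1/(4\rho)$ for $j\in J$, by the Cauchy--Schwarz inequality. On the other hand, $\sum_{j,s}\pi_{j,s}^2$ is the expected number of agreements between the selector codewords of two independent uniform elements of~$A$. It is thus at most $2N/q+N/|A|\le3N/q$. It follows that $|J|\le12\rho N/q\le\theta N/4$.

\emph{Step 2: most data positions are hard to predict.}
Say that $w\colon A\to\{-1,0,1\}$ \emph{predicts} $v\in[L]$ if $\E_u[w(u)\chi_v(u)]\ge1/(4q)$. Start with $B=\emptyset$. As long as some~$w$ predicts more than $L/D$ positions outside of~$B$, add these positions to~$B$ and assign $w$ to them. This ends after at most $D$ rounds. Afterward, no~$w$ predicts more than $L/D$ positions outside of~$B$.

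To bound $|B|$, define $W(u)\in\{-1,0,1\}^L$ by $W_v(u)=w(u)$ if $w$ is assigned to $v\in B$, and by $W_v(u)=0$ if $v\notin B$. Partition $A$ into at most $3^D$ classes~$A'$ according to the value of $W(u)$. We apply the Cauchy--Schwarz inequality, $\|W(u)\|\le1$, and~\eqref{eq:johnson} in each class, and then Jensen's inequality. This gives
\[
\frac{|B|}{4qL}\le\E_u\langle W(u),\chi(u)\rangle\le\sum_{A'}\frac{|A'|}{|A|}\sqrt{\eta+\frac1{|A'|}}\le\sqrt{\eta+\frac{3^D}{|A|}}\le\sqrt{2\eta}.
\]
By the choice of~$\eta$, we obtain $|B|\le\theta L/(8q)$.

\emph{Step 3: choosing the rows.}
Let $G_j$ be the event that $j\notin J$ and $v(j,s)\notin B$ for all $s\in[q]$. Call two functions $A\to\{0,1\}$ \emph{close} if they differ on at most a $1/(8q)$-fraction of~$A$. We claim that every fixed $\varphi\colon A\to\{0,1\}$ satisfies
\begin{equation}
\label{eq:close}
\Pr[G_j\text{ and }g_j|_A\text{ is close to }\varphi]\le D^{-\rho}.
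\end{equation}
This is trivial for $j\in J$. For $j\notin J$ and a symbol~$s$ that is large for~$j$, let $w_s(u)=(-1)^{\varphi(u)}$ if $\sigma_j(u)=s$, and let $w_s(u)=0$ otherwise. If $g_j|_A$ is close to~$\varphi$, then
\[
\E_u[w_s(u)\chi_{v(j,s)}(u)]\ge\frac1{2q}-\frac2{8q}=\frac1{4q}.
\]
If $G_j$ also holds, then $v(j,s)$ is one of the at most $L/D$ positions outside of~$B$ that $w_s$ predicts. This must happen for at least $\rho$ independent positions, which proves~\eqref{eq:close}.

Let $T=(u_1,\dots,u_t)$ consist of independent uniform elements of~$A$, and let $y_j=(g_j(u_i))_{i\in[t]}$. Define $g_j'$, $G_j'$, and $y_j'$ with the same~$T$ from an independent copy of the random positions. Applying~\eqref{eq:close} with $\varphi=g_j'|_A$, we get
\[
\E_T\sum_{j\in[N]}\Pr[G_j,\ G_j',\ y_j=y_j'\mid T]\le N\big(D^{-\rho}+\e^{-t/(8q)}\big)=O\big(n^{-(4d+5)}\big).
\]
We fix a~$T$ for which the sum is at most $n^{-(4d+4)}$. For every~$y$, its $j$th term is at least $\Pr[G_j\text{ and }y_j=y]^2$. Thus, \eqref{eq:atoms} holds for this~$T$.

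\emph{Step 4: all sets $A$ at once.}
The columns $y_j$ and the events $G_j$ depend on~$A$ only through $(J,B,T)$. At most $2^{N+L+t\ell}\le4^Nn^{\theta N/4}$ such triples arise. By Lemma~\ref{lem:dependent}, with probability at least $1-8^Nn^{-\theta N/4}$, for each of them fewer than $\theta N/2$ indices~$j$ are dependent and satisfy~$G_j$.

Next, fix any $B\subseteq[L]$ with $|B|\le\theta L/(8q)$. Independently for each~$j$, some position $v(j,s)$ lies in~$B$ with probability at most $\theta/8$. By~\eqref{eq:chernoff} and a union bound, with probability at least $1-2^L\e^{-\theta N/24}\ge1-2^L\e^{-2L}$, this happens for at most $\theta N/4$ indices~$j$, for all such~$B$.

Some choice of the positions has both properties. For this choice and every~$A$, the event $G_j$ fails for at most $|J|+\theta N/4\le\theta N/2$ indices. So the matrix with rows $g(u_1),\dots,g(u_t)$ has at most $\theta N$ dependent indices.
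\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ and $c_0$ be as in Lemma~\ref{lem:spreadB}, where we may assume $K\ge2d+3$. Let $\beta=1/(8K)$ and $c=\min\{c_0,\beta/2\}$. In both cases, $\ell\le cn$. We obtain~$\Gamma$ by applying Lemma~\ref{lem:wiring} to the circuit of Lemma~\ref{lem:spreadA} in case~(a) and to that of Lemma~\ref{lem:spreadB} in case~(b). By Section~\ref{sec:ideal}, the uniform distribution on $\Opt(f_\Gamma)$ is a $(d+1)$-model.

Given a $d$-model~$P$, let $S$ be the set of traces with probability at least $2^{-\beta n}$. Then $|S|<M$, and the other traces have total probability at most $2^{\ell-\beta n}\le2^{-cn}$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:main} needs no assumption on the success probability, and its error is exponentially small. On \ebom, a univariate model can trade success probability for diversity, and $m$ samples can yield $\Omega(\sqrt m)$ optima. In case~(a), even $2^{cn/2}$ samples of a $d$-model contain at most $(2d+2)\log n$ different optima, with probability at least $1-2^{-cn/2}$.

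The theorem also bounds entire runs. Consider an algorithm that uses at most $\tau$ $d$-models and draws at most $m$ samples in total. The models may be chosen adaptively and with full knowledge of~$f_\Gamma$. By a union bound over the samples, the algorithm sees at most $\tau M$ different optima with probability at least $1-m2^{-cn}$. In comparison, $m$ independent samples of the uniform $(d+1)$-model are $m$ different optima with probability at least $1-m^22^{-\ell}$.

Last, the order of~$M$ in case~(a) cannot be reduced, for any function with more than $M$ optima and already for $d=1$. Write $M+1$ optima as the rows of a matrix. Its columns fall into at most $2^{M+1}$ classes of equal columns. Sample one position of each class uniformly, and let the other positions of the class copy it. This $1$-model gives each row a probability of at least $2^{-2^{M+1}}$. Since some row lies outside of~$S$, the conclusion of Theorem~\ref{thm:main} forces $M\ge\log(cn)-1$.

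\section{Conclusion}
\label{sec:conclusion}

We studied how the number of parents per node limits the set of optima that a Bayesian network can sample. We showed that
\begin{itemize}
\item on \ebom, the optimal tail exponent for univariate models is $kI(\gamma/k)$, and $m$ samples yield at most $\sqrt m$ different optima in expectation,
\item bivariate models obey a square-root law on a function whose $2^{\Omega(n)}$ optima are sampled uniformly with two parents, and
\item for every constant $d\ge1$, one more parent can raise the number of optima within reach from $O(\log n)$ to $2^{\lfloor n/\log^3n\rfloor}$, or from $2^{n^\varepsilon}$ to $2^{\Omega(n)}$.
\end{itemize}

We did not obtain $2^{\Omega(n)}$ optima and $O(\log n)$ exceptions for the same function. By Lemma~\ref{lem:wiring}, an $(O(\log n),O(\log n))$-spreading map with a circuit of linear size would achieve this. Further, the circuits in Theorems~\ref{thm:bi} and~\ref{thm:main} come from the probabilistic method, and explicit ones would make better benchmarks. Finally, our results concern what a model can represent. Whether an EDA with $d+1$ parents per node learns the ideal model of these functions efficiently is a separate question that we leave open.

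\end{document}
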